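\documentclass[amsmath,amssymb,aps,notitlepage]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\gr}{\gamma_{\mathrm{grid}}}
\newcommand{\proofof}[1]{\noindent\emph{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The exact resolution exponent of isotropic Poisson population codes:\\
grid cells attain it in two dimensions and in no higher dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A population of noisy neurons can encode a position with an error that is exponentially small in the number of spikes. How small can the error be, and do the lattice-shaped tuning curves of grid cells reach that limit? We consider independent Poisson neurons whose rates range from zero to a fixed peak, allow a continuum of cells, and measure resolution by the exponential decay rate of the mean squared error. We call a code isotropic if the overlap of the activity patterns at two positions asymptotically depends only on their distance.

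For isotropic codes with otherwise arbitrary tuning curves, we determine the optimal exponent in every dimension $D\ge2$. In the plane it is $1/8$, and nested grid modules attain it. For every $D\ge3$, each isotropic grid code with radially decreasing firing fields falls short, whatever its lattices and scales. In three dimensions such grid codes reach $1/10$, whereas the optimum is $1024/10125$. The optimum is attained by aperiodic cells, each tuned to several spatial scales at once. Without isotropy we do not obtain the exact exponent, but we show that it exceeds the isotropic one by a factor of at most $1+O(1/D)$.
\end{abstract}

\maketitle

\section*{Introduction}

Grid cells fire at the nodes of a hexagonal lattice that covers an animal's environment~\cite{Hafting}. Modules of such cells with different periods can jointly resolve exponentially many positions~\cite{Sreenivasan,Nested,Wei}. Mathis, Stemmler and Herz~\cite{MSH} asked which lattice best represents a homogeneous and isotropic $D$-dimensional space. They showed that, for non-overlapping firing fields, the Fisher information of a module is proportional to the packing ratio. They also proposed that the brain encodes higher-dimensional variables by lattices at nested scales. B\'etermin~\cite{Betermin} has since compared lattices for Gaussian fields.

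A comparison among lattices does not tell us whether a lattice should be used at all. Recordings from bats and rats that move in three dimensions show no global lattice~\cite{Ginosar,Grieves}, and the efficiency of grid codes is debated even in the plane~\cite{Dorrell}. Fisher information cannot settle the matter, because it ignores confusions between distant positions~\cite{Bethge} and grows without bound as the tuning curves are shrunk. One needs the true decoding error, minimized over all tuning curves.

In information theory, this is the problem of sending a parameter over a Poisson channel with a peak constraint. Wyner~\cite{Wyner} found the optimal error exponent for discrete messages. Burnashev and Kutoyants~\cite{BK} found it for the $\alpha$th error moment of a scalar parameter when $\alpha\ge(1+\sqrt5)/2$, and gave bounds for smaller $\alpha$. The squared error in $D$ dimensions scales like the moment $\alpha=2/D$ (compare~\cite{Merhav}), so their exact result covers $D=1$ only. The standard scheme in higher dimensions quantizes the parameter and then applies an optimal channel code. Weinberger and Merhav~\cite{WM} discuss hierarchical codes as a possible improvement on this scheme for Gaussian noise.

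Here we solve the problem in every dimension $D\ge2$ for isotropic codes (Theorem~\ref{thm:main}). Isotropy constrains only the pairwise overlaps of activity patterns. It imposes neither periodicity nor smoothness on the tuning curves. We also find the exact exponent of isotropic grid codes, and the two exponents agree precisely when $D=2$ (Theorem~\ref{thm:grid}). Finally, we bound what could be gained by giving up isotropy (Theorem~\ref{thm:all}).

\section*{Model}

\subsection*{Poisson populations}

A population is a probability space $(\mathcal C,\nu)$ of cells. The function $\Omega_x:\mathcal C\to[0,1]$ gives their firing rates at position $x$, in units of the peak rate, and is jointly measurable in cell and position. The response $Y$ is a Poisson process on $\mathcal C$ with intensity $T\,\Omega_x\,\nu$. For $N$ neurons with peak rate $f_{max}$, observed for a time $\tau$, the measure $\nu$ is uniform on $N$ points and $T=N\tau f_{max}$. We also allow a continuum of cells, like the uniform phase density in~\cite{MSH}. We write $\ip fg=\int fg\,\mathrm d\nu$.

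\subsection*{Resolution and isotropy}

The position $X$ is uniform on $[0,1]^D$, and $\mse=\inf\E\|\hat x(Y)-X\|^2$, where the infimum is over all decoders. A \emph{code} specifies a population for each $T$. Its \emph{exponent} is
\[
\limsup_{T\to\infty}\,-\frac1T\ln\mse .
\]
A code is \emph{isotropic} if there are continuous, radial, positive-definite functions $k_T$ on $\mathbb R^D$ such that
\begin{equation}
\sup_{x,z\in[0,1]^D}\big|\ip{\Omega_x}{\Omega_z}-k_T(x-z)\big|\longrightarrow0 .
\label{eq:iso}
\end{equation}
The left side vanishes for a population whose distribution of tuning curves is invariant under translations and rotations, and whose overlap is continuous.

\subsection*{Grid codes}

Following~\cite{MSH}, a grid cell has the tuning curve $x\mapsto g(\mathrm{dist}(x-c,\mathcal L))$. Here $\mathcal L$ is a full-rank lattice, $c$ is a phase, and $g:[0,\infty)\to[0,1]$ is non-increasing. Neighboring firing fields may merge. A module consists of the cells with given $(\mathcal L,g)$ and uniformly distributed phases. In a \emph{grid code}, each population is a mixture of modules. The distribution of lattices, scales, orientations and field shapes is arbitrary and may depend on $T$.

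\section*{Results}

Throughout, let
\[
\beta=\frac2D,\qquad\theta=\frac1{1+\beta},\qquad\varphi(t)=1-t+t\ln t .
\]
Let $a\in(0,\theta)$ be the unique solution of the first equation below, and define $q_j^*$ and $P$ by the other two:
\begin{equation}
a=\sum_{j\ge1}\max(\theta^j-a,0),\qquad q_j^*=\min(1,a\theta^{-j}),\qquad P=\prod_{j\ge1}q_j^* .
\label{eq:a}
\end{equation}
Only finitely many $q_j^*$ differ from $1$.

\begin{theorem}\label{thm:main}
For $D\ge2$, the largest exponent of an isotropic code is $\gamma(D)=\beta aP$.
\end{theorem}

We first construct a code with this exponent, and then show that no isotropic code does better.

\subsection*{Tuning curves with holes at nested scales}

The construction realizes superposition coding~\cite{Cover,LTU} by random cut-out sets~\cite{Mandelbrot}.

\begin{proposition}\label{prop:holes}
For any $0<q_1\le\dots\le q_n<1$ with product $p$, there is an isotropic code with exponent at least $\beta p\sum_j\theta^j(1-q_j)$.
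\end{proposition}

\proofof{Proof}
Define $s_n=0$ and
\begin{equation}
(1+\beta)s_{j-1}=s_j+p(1-q_j).
\label{eq:rec}
\end{equation}
Then $R:=s_0=p\sum_j\theta^j(1-q_j)$. As $\beta\sum_{l\ge1}\theta^l=1$ and the $q_j$ are ordered, we have $\beta s_j<p(1-q_j)$, so the $s_j$ decrease. Put $\ell_j=e^{-(R-s_j)T/D}$.

A cell is specified by $n$ independent homogeneous Poisson processes on $\mathbb R^D$. The points of the $j$th process are the centers of closed balls of radius $\ell_j$, called holes. Its density is such that a given position avoids these holes with probability $q_j$. The cell is silent inside every hole and fires at the peak rate elsewhere. This population is isotropic, and $\ip1{\Omega_x}=p$.

For each $j$, choose a cubic net in $[0,1]^D$ that has a point within $\ell_j/T$ of every position and has spacing of that order. A net point is \emph{excluded} if some cell that spiked has a center of its $j$th process within $(1-1/T)\ell_j$ of it. The net point nearest to the true position $x$ is never excluded. If a net point is farther than $2\ell_j$ from $x$, then having such a center is independent of being active at $x$. This point therefore escapes exclusion with probability
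\[
\exp\!\big(-Tp\,[1-q_j^{(1-1/T)^D}]\big)=e^{-Tp(1-q_j)+O(1)} .
\]

The decoder picks a non-excluded point $z_1$ of the first net. At step $j\ge2$ it picks a non-excluded point $z_j$ of the $j$th net within $3\ell_{j-1}$ of $z_{j-1}$, or keeps $z_{j-1}$ if there is none. Step $j$ fails if $\|z_j-x\|>2\ell_j$. A first failure at step $j$ requires that one of $O(T^De^{(s_{j-1}-s_j)T})$ wrong net points escapes exclusion, and it leads to a final error $O(\ell_{j-1})$. By Eq.~\eqref{eq:rec}, its contribution to the mean squared error is at most
\[
O(T^D)\,e^{-T[\beta(R-s_{j-1})-(s_{j-1}-s_j)+p(1-q_j)]}=O(T^De^{-\beta RT}).
\]
If no step fails, the squared error is at most $4\ell_n^2=4e^{-\beta RT}$. \done

Eq.~\eqref{eq:a} gives $\sum_j\theta^j(1-q_j^*)=a$. Taking for the $q_j$ those $q_j^*$ that are smaller than $1$ thus yields the exponent $\beta aP$.

\subsection*{Unavoidable confusions at each scale}

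Now let $D\ge2$, and suppose that an isotropic code satisfies
\begin{equation}
\mse\le e^{-\beta RT}
\label{eq:ass}
\end{equation}
for some $R>0$ along a sequence $T\to\infty$. Fix $0<\delta<1/10$ and set
\[
\varepsilon=\delta\ln(2/\delta),\qquad\eta=\delta^7/60,\qquad b=\lceil e^{\eta T/D}\rceil,\qquad r_j=j\eta .
\]
Fix an integer $J$ with $r_J\ge R+3\delta^{-2}$. For $0\le j\le J$, divide $[0,1]^D$ into the cubes of \emph{level} $j$, which have side $b^{-j}$. Each cube has $b^D$ children at the next level. For a cube $u$, let $m_u$ be the average of $\Omega_z$ over $z\in u$, and put $\mu_u=m_u+\delta$. We write $m_j(x)$ and $\mu_j(x)$ when $u$ is the cube of level $j$ that contains $x$.

By Bochner's theorem,
\begin{equation}
k_T(x)=\int_{[0,\infty)}\psi(s\|x\|)\,\sigma_T(\mathrm ds),
\label{eq:bochner}
\end{equation}
where $\psi(s)$ is the mean of $\cos(s\,e_1)$ over unit vectors $e\in\mathbb R^D$. The positive measure $\sigma_T$ has mass at most $2$ for large $T$. We have $|\psi|\le1$ and $\psi(0)=1$. Because $D\ge2$, also $\psi(s)\to0$ as $s\to\infty$.

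Call a level $j<J$ \emph{rough} if $\sigma_T([b^{j-1},b^{j+2}))>\delta^6/10$, and \emph{smooth} otherwise. There are at most $60\delta^{-6}=\delta/\eta$ rough levels. After passing to a subsequence, they do not depend on $T$. At a smooth level, almost all children of a cube look alike to any fixed readout. The argument is that of the Johnson bound in coding theory~\cite{Johnson}.

\begin{lemma}\label{lem:few}
Let $T$ be large, let $u$ be a cube of a smooth level, and let $v$ be a function on $\mathcal C$ with $|v|\le\delta^{-2}$. Then
\[
|\ip v{\Omega_z-m_u}|\le\delta
\]
for all $z\in u$, except in a number of children that is bounded in terms of $\delta$ and $D$.
\end{lemma}

\proofof{Proof}
Let $j$ be the level, and let $z,z'\in u$ be at least $b^{-j-1}$ apart. By Eqs.~\eqref{eq:iso} and~\eqref{eq:bochner}, $\ip{\Omega_z}{\Omega_{z'}}$ is within $\delta^6/10+o(1)$ of the constant $\sigma_T([0,b^{j-1}))$. Closer pairs contribute $o(1)$ to averages over $u$. Hence $\ip{\Omega_z-m_u}{\Omega_{z'}-m_u}\le\delta^6/2$.

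Suppose that $K$ points, pairwise at least $b^{-j-1}$ apart, all satisfy $\ip v{\Omega_z-m_u}>\delta$. The Cauchy--Schwarz inequality, applied to the mean of their vectors $\Omega_z-m_u$, gives $\delta^2<\delta^{-4}(1/K+\delta^6/2)$. Thus $K<2\delta^{-6}$. The same holds for $-v$. The exceptional set is therefore covered by at most $4\delta^{-6}$ balls of radius $b^{-j-1}$. \done

The following inequality is the core of the argument. It is proved in the Methods.

\begin{proposition}\label{prop:confusion}
Assume Eq.~\eqref{eq:ass}. Let $i$ be a smooth level, and let $t:\mathcal C\to(0,1]$ be a measurable function, which may depend on $T$. Put
\[
A(x)=\ip{\Omega_x}{\varphi(t)},\qquad
M(x)=\max_{j\ge i,\ j\text{ smooth}}\Big\{\Big\langle t\,\Omega_x,\ln\frac{\mu_j(x)}{\mu_i(x)}\Big\rangle-(r_j-r_i)\Big\}.
\]
Then, for all $x$ outside a set of volume $o(1)$,
\begin{equation}
\beta(R-r_i)\le A(x)+M(x)+20\varepsilon .
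\label{eq:confusion}
\end{equation}
\end{proposition}

To interpret this bound, note that with probability about $e^{-TA(x)}$ the cells emit only the fraction $t$ of their expected spikes. The term $M(x)$ is the largest surplus of the information in these spikes over the entropy of the digits of $x$ between levels $i$ and $j$. At this further cost in probability, some distant point of the same level-$i$ cube explains the response as well as $x$ does.

\subsection*{The optimal exponent}

\proofof{Proof of Theorem~\ref{thm:main}}
It remains to show that Eq.~\eqref{eq:ass} implies $R\le aP$. Let $i_0$ be the first smooth level, so that $r_{i_0}\le\delta$. For large $T$, we can choose one position $x$ that satisfies Eq.~\eqref{eq:confusion} for every smooth $i$ and each of the finitely many constants $t\in\{q_l^*\}$. By Lemma~\ref{lem:few}, we can also require $\ip{\Omega_x}{1/\mu_{i_0}(x)}\le1+\delta$.

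Put $p=\ip1{\Omega_x}$ and $h_j=\ip{\Omega_x}{\ln\mu_j(x)}$. Then $h_j\le\delta$, and Jensen's inequality gives $-h_{i_0}\le p\ln((1+\delta)/p)$. Thus
\begin{equation}
h_j-h_{i_0}\le p\ln(1/p)+2\delta\qquad\text{for all }j.
\label{eq:budget}
\end{equation}
Given $i_{l-1}$, apply Eq.~\eqref{eq:confusion} with $i=i_{l-1}$ and $t=q_l^*$, and let $i_l$ be a level at which the maximum in $M(x)$ is attained. With $s_l=R-r_{i_l}$, this reads
\[
(1+\beta)s_{l-1}-s_l\le p\,\varphi(q_l^*)+q_l^*\,(h_{i_l}-h_{i_{l-1}})+20\varepsilon .
\]
Multiply by $\theta^l$ and sum over $l\ge1$. The $s_l$ are bounded, so the left side telescopes to $s_0\ge R-\delta$. The weights $\theta^lq_l^*=\min(a,\theta^l)$ are non-increasing and start at $a$. Summation by parts and Eq.~\eqref{eq:budget} therefore bound the terms containing $h$ by $a(p\ln(1/p)+2\delta)$. Finally, Eq.~\eqref{eq:a} gives $\sum_l\theta^l\varphi(q_l^*)=a+a\ln P$. Altogether,
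\[
R\le ap\Big(1+\ln\frac Pp\Big)+3\delta+\frac{20\varepsilon}\beta\le aP+3\delta+\frac{20\varepsilon}\beta .
\]
Letting $\delta\to0$ completes the proof. \done

\subsection*{The resolution of grid codes}

\begin{theorem}\label{thm:grid}
For $D\ge2$, the largest exponent of an isotropic grid code is
\begin{equation}
\gr(D)=\beta\max_{0<p,\rho\le1}\frac{p(1-p^\rho)}{\beta+\rho}.
\label{eq:grid}
\end{equation}
It is attained with any fixed lattice, taken in all orientations and at scales that form a geometric progression with any fixed ratio. Moreover, $\gr(2)=\gamma(2)$, whereas $\gr(D)<\gamma(D)$ for every $D\ge3$.
\end{theorem}

Eq.~\eqref{eq:grid} and the attainment are proved in the Methods. Here we evaluate the formula and compare it with $\gamma(D)$.

Maximizing over $p$ leaves $\rho(1+\rho)^{-1-1/\rho}/(\beta+\rho)$, whose logarithmic derivative is
\begin{equation}
\frac{\ln(1+\rho)}{\rho^2}-\frac1{\beta+\rho}.
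\label{eq:deriv}
\end{equation}
Since $\ln(1+\rho)\ge2\rho/(2+\rho)$, this is non-negative on $(0,1]$ when $\beta\ge1/2$. For $D\le4$, the optimum is thus at $\rho=1$ and $p=1/2$, and $\gr(D)=1/(2D+4)$.

\subsection*{Optimal codes in two dimensions}

For $D=2$ we have $\theta=1/2$, $a=1/4$, $q_1^*=1/2$ and $q_2^*=1$. Hence $\gamma(2)=1/8=\gr(2)$. Nested hexagonal modules whose firing fields cover half of the plane achieve the best exponent of any isotropic code.

\subsection*{Optimal codes in three and more dimensions}

Let $D\ge3$, so that $\theta>1/2$, and let $(p,\rho)$ attain the maximum in Eq.~\eqref{eq:grid}. We show that Proposition~\ref{prop:holes} does strictly better.

If $\rho=1$, then $\gr=\beta\theta/4$. The choice $q_1=1/2$, $q_2=1-s$ gives the exponent $\beta\theta(1-s)(1+2\theta s)/4$, which is larger for small $s>0$.

If $\rho<1$, write $1/\rho=m+f$ with an integer $m\ge1$ and $0\le f<1$. Take $q_1=\dots=q_m=p^\rho$ and, if $f>0$, $q_{m+1}=p^{f\rho}$. Their product is $p$. Since $1-p^{f\rho}\ge f(1-p^\rho)$, the exponent is at least
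\[
p(1-p^\rho)\big[1-\theta^{m+1}(1+\beta-f\beta)\big].
\]
This exceeds $\gr=p(1-p^\rho)[1-1/(1+(m+f)\beta)]$, because
\[
(1+\beta-f\beta)(1+(m+f)\beta)=(1+\beta)(1+m\beta)-f\beta^2(m-1+f)<(1+\beta)^{m+1}
\]
whenever $m+f>1$. This proves the last claim of Theorem~\ref{thm:grid}.

For $D=3$ one finds $a=8/25$, $q_1^*=8/15$ and $q_2^*=8/9$. Each cell of the optimal code is active in coarse regions that fill $8/15$ of space, and one ninth of these regions is removed by much finer holes. The exponent is $1024/10125$, compared with $1/10$ for isotropic grid codes, including those built from face-centered cubic lattices.

\subsection*{Codes without symmetry}

\begin{theorem}\label{thm:all}
Every code, isotropic or not, has exponent at most
\[
\Gamma(D)=\max_{u>0}\,e^{-Du^2/4}\big(1-(1+u)e^{-u}\big).
\]
As $D\to\infty$, both $\Gamma(D)$ and $\gamma(D)$ equal
\[
\frac2{eD}\Big(1-\frac4{3\sqrt D}+O(1/D)\Big),\qquad\text{whereas}\qquad
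\gr(D)=\frac2{eD}\Big(1-\frac2{\sqrt D}+O(1/D)\Big).
\]
\end{theorem}

The proof is in the Methods. The unrestricted optimum lies between $\gamma(D)$ and $\Gamma(D)$, so the theorem determines the first two terms of its expansion. Table~\ref{tab} lists some values.

\begin{table}[h]
\begin{tabular}{c|ccc|c}
$D$ & $\gr(D)$ & $\gamma(D)$ & $\Gamma(D)$ & scales per cell\\\hline
2 & 0.1250 & 0.1250 & 0.1648 & 1\\
3 & 0.1000 & 0.1011 & 0.1250 & 2\\
4 & 0.0833 & 0.0857 & 0.1016 & 2\\
8 & 0.0508 & 0.0541 & 0.0596 & 3
\end{tabular}
\caption{The optimal exponents of isotropic grid codes and of all isotropic codes, and the upper bound for arbitrary codes. The last column counts the $q_j^*$ below $1$.}
\label{tab}
\end{table}

\section*{Discussion}

Within isotropic codes, and at the level of exponents, the nested lattices proposed in~\cite{MSH} are optimal in the plane and suboptimal in every higher dimension. The comparison of one and two scales shows where the threshold comes from. Removing a small fraction $s$ of each firing field, in the form of fine holes, multiplies the number of spikes by $1-s$. In return, the holes carry the last digits of the position, which need little protection, and this yields a factor $1+2\theta s$. The trade pays exactly when $\theta=D/(D+2)$ exceeds $1/2$. A grid cell has only one spatial scale and cannot make it.

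The packing ratio does not enter $\gr(D)$. It governs the Fisher information of a module with fixed field size~\cite{MSH}, but once fields and scales are optimized and all orientations are present, every lattice yields the same exponent.

There is also a consequence for communication. Wyner's reliability function at rate $R$ is $E(R)=\max_{0\le p,\rho\le1}[p(1-p^\rho)-\rho R]$~\cite{Wyner}. The usual exponent for quantization followed by channel coding, $\max_R\min(\beta R,E(R))$, is therefore equal to $\gr(D)$. Proposition~\ref{prop:holes} strictly improves on it for every $D\ge3$.

Our results have three limitations. First, we have not proved that $\gamma(D)$ is optimal without isotropy. Populations that violate Eq.~\eqref{eq:iso}, such as a few modules with a common orientation, are covered only by Theorem~\ref{thm:all}. Second, the constructions use a continuum of cells, exponentially separated scales and no spontaneous firing. Third, the gain in three dimensions is only about $1\%$ of the exponent, although this amounts to an exponentially large factor in the error. The loss of lattice order seen in three dimensions~\cite{Ginosar,Grieves} agrees qualitatively with Theorem~\ref{thm:grid}, but the theorem does not show that resolution is its cause.

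\section*{Methods}

\subsection*{Proof of the confusion bound}

We prove Proposition~\ref{prop:confusion} by constructing responses that are ambiguous by symmetry, and showing that they are not too unlikely. The truncation along a tree in steps 3 and 4 is borrowed from the analysis of the generalized random energy model~\cite{GREM}.

As $A(x),M(x)\ge0$, we may assume $r_i\le R$. Suppose that Eq.~\eqref{eq:confusion} fails, along a subsequence, on a set whose volume is bounded below. Since $0\le A(x)\le1$, we can pass to a further subsequence and find constants $A$ and $\kappa>0$, and sets $G$ of volume at least $2\kappa$, on which
\begin{equation}
A(x)\le A,\qquad0\le M(x)\le M:=\beta(R-r_i)-A-19\varepsilon .
\label{eq:G}
\end{equation}
Call a cube of level $i$ dense if $G$ occupies at least the fraction $\kappa$ of it. The part of $G$ in dense cubes has volume at least $\kappa$. Fix a dense cube $u_0$, let $\pi$ be the uniform distribution on $G\cap u_0$, and abbreviate $m=m_{u_0}$ and $\mu=m+\delta$. All estimates below are uniform in $u_0$.

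\medskip\noindent\emph{1. An ambiguous response.}
Under a new law $Q$, draw $x$ and $x'$ independently from $\pi$. Then draw a Poisson process $Y$ with intensity
\[
T\,\frac{t\,\Omega_x\Omega_{x'}}\mu\,\nu=T\,w\,\Omega_{x'}\,\nu,\qquad\text{where}\quad w=\frac{t\,\Omega_x}\mu\le\frac1\delta .
\]
We call an event \emph{likely} if its $Q$-probability tends to $1$. A bounded number of children of $u_0$ has $\pi$-measure $o(1)$. So it is likely that $\|x-x'\|\ge b^{-i-1}$. Since $Q$ is symmetric in $x$ and $x'$, every decoder satisfies
\begin{equation}
Q\big(\|\hat x(Y)-x\|\ge b^{-i-1}/2\big)\ge1/2-o(1).
\label{eq:amb}
\end{equation}
For the same reason, the conclusion of Lemma~\ref{lem:few} is likely to hold on the whole child containing $x$, whenever $v$ depends on $x'$ alone. This remains true with $x$ and $x'$ exchanged. In particular, it is likely that
\begin{equation}
\ip{\Omega_x}{1/\mu}\le2\qquad\text{and}\qquad\ip{\Omega_{x'}}{1/\mu}\le2 .
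\label{eq:two}
\end{equation}

\medskip\noindent\emph{2. The likelihood ratio.}
Let $P_0$ be the true law of $(x,Y)$ when $x\sim\pi$. For a non-negative function $f$ on $\mathcal C$, put
\[
W(f)=e^{-T\ip w{f-\mu}}\prod_{c\in Y}\frac{f(c)}{\mu(c)} .
\]
The $Q$-law of $(x,Y)$ has density $BZ$ with respect to $P_0$, where
\[
B=e^{T\ip{\Omega_x}{1-t}}\prod_{c\in Y}t(c),\qquad Z=\int W(\Omega_z)\,\pi(\mathrm dz).
\]
Given $x$ and $x'$, the sum $\sum_{c\in Y}\ln t(c)$ has mean $T\ip{w\ln t}{\Omega_{x'}}$ and variance $O(T)$. By Lemma~\ref{lem:few}, replacing $\Omega_{x'}$ by $m$ is likely to change this inner product by at most $\delta$. By Eq.~\eqref{eq:two}, replacing $m$ by $\mu$ changes it by at most $2\delta$. The result is $\ip{\Omega_x}{t\ln t}$. Hence it is likely that
\begin{equation}
B\le e^{T(A+4\delta)} .
\label{eq:B}
\end{equation}

\medskip\noindent\emph{3. Restriction to typical positions.}
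Given $(x,Y)$, call $z\in u_0$ \emph{typical} if
\begin{equation}
\ln W(\mu_j(z))\le T(M+r_j-r_i+5\varepsilon)\qquad\text{for all smooth }j\ge i.
\label{eq:typ}
\end{equation}
We claim that $x'$ is likely to be typical. The case $j=i$ is trivial. For $j>i$, let $f=\mu_j(x')$. By Chebyshev's inequality,
\[
T^{-1}\ln W(f)=\ip{\Omega_x}v-\ip w{f-\mu}+o(1),\qquad v=\frac{t\,\Omega_{x'}}\mu\ln\frac f\mu,
\]
in probability. The function $f-\mu$ is an average of $\Omega_z-m$ within the child containing $x'$, so it is likely that $|\ip w{f-\mu}|\le\delta$. The function $v$ depends on $x'$ alone, and $|v|\le\delta^{-2}$. So it is likely that $\ip{\Omega_x}v\le\ip mv+\delta$. Finally, Eq.~\eqref{eq:two} and $|\ln(f/\mu)|\le\ln(2/\delta)$ give
\[
\ip mv=\ip\mu v-\delta\ip1v\le\ip{t\,\Omega_{x'}}{\ln(f/\mu)}+2\varepsilon .
\]
The claim now follows from Eq.~\eqref{eq:G}.

Let $Z_0$ be the contribution of typical $z$ to the integral $Z$. Under $Q$, the conditional law of $x'$ given $(x,Y)$ is $W(\Omega_z)\pi(\mathrm dz)/Z$. Therefore $\E_Q[Z_0/Z]\to1$, and it is likely that $Z\le2Z_0$.

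\medskip\noindent\emph{4. The mean of $Z_0$.}
Condition on a pair $(x,x')$ that satisfies Eq.~\eqref{eq:two}. For a cube $u\subset u_0$, let $v_u=w(\Omega_{x'}/\mu_u-1)$. Then $|v_u|\le\delta^{-2}$ and $\ip{v_u}1\ge-2$. The exponential formula for Poisson processes gives
\begin{equation}
\E_Q\Big[\frac{W(\Omega_z)}{W(\mu_u)}\,\Big|\,x,x'\Big]=e^{T\ip{v_u}{\Omega_z-\mu_u}}\le e^{T(\ip{v_u}{\Omega_z-m_u}+2\delta)} .
\label{eq:moment}
\end{equation}

We now mark cubes recursively, starting with $u_0$. If a marked cube has a rough level, mark all its children. If a marked cube $u$ has a smooth level, mark those children that contain a point $z$ with $\ip{v_u}{\Omega_z-m_u}>\delta$. The marks do not depend on $Y$. By Lemma~\ref{lem:few}, and because there are at most $\delta/\eta$ rough levels, at most $e^{\delta T+o(T)}$ cubes are marked.

Split the integral $Z_0$ according to the smallest marked cube $u$ that contains $z$. If $u$ has level $j$, then $\pi(u)\le\kappa^{-1}e^{-(r_j-r_i)T}$. There are two cases.

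If $j<J$, then $j$ is smooth and $z$ lies in an unmarked child of $u$. We bound $W(\mu_u)$ by Eq.~\eqref{eq:typ} and the remaining ratio by Eq.~\eqref{eq:moment}. The cube then contributes at most $\kappa^{-1}e^{T(M+5\varepsilon+3\delta)}$ to the conditional mean of $Z_0$.

If $j=J$, we apply Eq.~\eqref{eq:moment} to $u_0$, for which $W(\mu)=1$. This bounds the mean of $W(\Omega_z)$ by $e^{2T/\delta^2}$. Since $\pi(u)\le\kappa^{-1}e^{-3T/\delta^2}$, the contribution is $o(1)$.

Summing over marked cubes and using Markov's inequality, we find that it is likely that $Z\le e^{T(M+10\varepsilon)}$.

\medskip\noindent\emph{5. Conclusion.}
Together with Eq.~\eqref{eq:B}, this shows that $BZ\le e^{T(A+M+14\varepsilon)}$ is likely. By Eq.~\eqref{eq:amb}, for large $T$,
\[
P_0\big(\|\hat x(Y)-x\|\ge b^{-i-1}/2\big)\ge\tfrac13e^{-T(A+M+14\varepsilon)} .
\]
Summing over the dense cubes gives
\[
\mse\ge\frac\kappa{12}\,b^{-2i-2}e^{-T(A+M+14\varepsilon)}\ge e^{-T(\beta r_i+A+M+16\varepsilon)}=e^{-T(\beta R-3\varepsilon)} .
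\]
This contradicts Eq.~\eqref{eq:ass}. \done

\subsection*{A grid cell has a single scale}

Consider a module $(\mathcal L,g)$. Let $\E_c$ denote the average over its phases, and let $p=\E_c\Omega_x$ be its mean rate. Let $1/\lambda$ be the length of a shortest non-zero vector of the dual lattice. We claim that, for every cube $u$ of side $\ell$,
\begin{equation}
\E_c|\Omega_x-\Omega_z|\le4D\,\frac{\|x-z\|}\lambda,\qquad\E_c|m_u-p|\le\sqrt D\,\frac\lambda\ell .
\label{eq:single}
\end{equation}

For the first bound, let $S(\varrho)$ be the fraction of space within distance $\varrho$ of $\mathcal L$. The lattice lies on parallel hyperplanes with spacing $\lambda$, so $S(\varrho)\le2\varrho/\lambda$. The Voronoi cell is star-shaped, so $S(\varrho)/\varrho^D$ is non-increasing. Hence
\[
S(\varrho+s)-S(\varrho)\le S(\varrho+s)\,\frac{Ds}{\varrho+s}\le\frac{2Ds}\lambda .
\]
Integrating over the level sets of $g$ gives the first bound. For the second, averaging over $u$ multiplies each non-constant Fourier coefficient of the tuning curve by a factor of modulus at most $\sqrt D\lambda/(\pi\ell)$. Parseval's identity completes the proof.

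\subsection*{Upper bound for grid codes}

Assume Eq.~\eqref{eq:ass} for an isotropic grid code. Define the \emph{depth} of a module as $d=(D/T)\ln(1/\lambda)$. For a module with $0<p<1$, let $\rho\in(0,1]$ maximize $V=p(1-p^\rho)/(\beta+\rho)$, and put
\[
t_p=p^\rho,\qquad K=p\,\varphi(t_p),\qquad C=t_p\,p\ln(1/p).
\]
For $p\in\{0,1\}$, put $t_p=1$ and $K=C=V=0$. For $0<p<1$, differentiating $V$ shows that $C\ge V$, with equality if $\rho<1$. Since $K=(\beta+\rho)V-\rho C$, every module satisfies
\begin{equation}
K\le\beta V,\qquad K+C=(1+\beta)V .
\label{eq:KC}
\end{equation}

For a smooth level $i$, apply Proposition~\ref{prop:confusion} with $t=t_p$ on the modules of depth $d>r_i-\eta$, and $t=1$ on the others. By Eq.~\eqref{eq:single}, the latter contribute $o(1)$ to the inner product in $M(x)$. For the former, we use three estimates.

\begin{itemize}
\item If $d>r_j+\eta$, then Eq.~\eqref{eq:single} gives $\E_c[\Omega_x\ln\mu_j(x)]\le p\ln p+\delta+o(1)$.
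\item If $d\le r_j+\eta$, then $\E_c[\Omega_x\ln\mu_j(x)]\le\delta$, because $\mu_j\le1+\delta$.
\item For $x$ outside a set of volume $o(1)$, Lemma~\ref{lem:few} lets us replace $\Omega_x$ by $m_i(x)$ in the total contribution of these modules to $\ip{t\,\Omega_x}{\ln\mu_i(x)}$, at a cost of $\delta$. Jensen's inequality then gives $\E_c[m_i\ln\mu_i]\ge p\ln p$.
\end{itemize}

With integrals taken over the mixture of modules, we obtain for large $T$
\begin{equation}
\beta(R-r_i)\le\int_{d>r_i-\eta}K+\max_{j\ge i}\Big\{\int_{r_i-\eta<d\le r_j+\eta}C-(r_j-r_i)\Big\}+23\varepsilon .
\label{eq:gridconf}
\end{equation}

Let $F(r)=\int_{d\le r}C$. This function is right-continuous, non-decreasing and at most $1$. So $F(r)-r$ attains its maximum over $r\ge0$ at some $r^*\le1$. Apply Eq.~\eqref{eq:gridconf} at the first smooth level, and again at the first smooth level with $r_i\ge r^*+\eta$, for which $r_i\le r^*+2\eta+\delta$. This gives
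\[
\beta R+r^*\le\int K+F(r^*)+O(\varepsilon),\qquad
\beta R-\beta r^*\le\int_{d>r^*}K+O(\varepsilon).
\]
Add $\beta$ times the first inequality to the second, and use Eq.~\eqref{eq:KC}:
\[
\beta(1+\beta)R\le\beta\int_{d\le r^*}(K+C)+(1+\beta)\int_{d>r^*}K+O(\varepsilon)\le\beta(1+\beta)\int V+O(\varepsilon).
\]
Letting $\delta\to0$ shows that $\beta R$ is at most the right side of Eq.~\eqref{eq:grid}. \done

\subsection*{Nested modules attain the grid bound}

Let $(p,\rho)$ be optimal in Eq.~\eqref{eq:grid}. Put $R=p(1-p^\rho)/(\beta+\rho)$ and $\ell=e^{-RT/D}$. Fix a lattice, and let the cells fire at the peak rate within a distance $\varrho$ of it, where $S(\varrho)=p$. Take uniformly random orientations and phases. Give equal weight to all scales of a fixed geometric progression that lie in $[\ell,1]$. This grid code is isotropic.

Fix $\xi>0$, and choose $s>0$ with $S(\varrho+s)\le p+\xi/2$. Let $\Omega^+$ be the tuning curves with $\varrho$ replaced by $\varrho+s$. Take a cubic net that has a point within $s\ell$ of every position and has spacing of that order. The decoder returns any net point $z$ such that $\Omega_z^+=1$ for all cells that spiked. The net point nearest to $x$ always qualifies.

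At unit scale, the mean of $\Omega_x\Omega_z^+$ over phases and orientations is
\[
\sum_k\hat\Omega(k)\,\overline{\hat\Omega^+(k)}\;\psi(2\pi\|k\|\,\|x-z\|),
\]
where $k$ runs over the dual lattice. The coefficients are absolutely summable and $\psi$ decays. Hence there is a constant $H$ such that this mean is at most $p(p+\xi)$ whenever $\|x-z\|\ge H$.

Consider the net points whose distance from $x$ is between $He^{-rT/D}$ and twice that value, where $0\le r\le R$. There are $O(e^{(R-r)T})$ of them. The number $n$ of spikes from cells of scale at most $e^{-rT/D}$ is Poisson with mean $Tp(R-r)/R+O(1)$. Given $n$, each of these net points qualifies with probability at most $(p+\xi)^n$. Use the union bound and Gallager's inequality $\min(1,y)\le y^\rho$~\cite{Gallager}. The probability that at least one point qualifies is at most
\[
O(1)\,\exp\Big(T(R-r)\Big[\rho-\frac{p\,(1-(p+\xi)^\rho)}R\Big]\Big)\le O(1)\,e^{-T(\beta(R-r)-O(\xi))} .
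\]
The squared error is then $O(e^{-\beta rT})$. Summing over $O(T)$ dyadic shells and letting $\xi\to0$ gives the exponent $\beta R$. This completes the proof of Theorem~\ref{thm:grid}. \done

\subsection*{Upper bound without isotropy}

The argument is a converse for a degraded broadcast channel, in the spirit of~\cite{LTU}. Assume Eq.~\eqref{eq:ass} for an arbitrary code. There is a set of volume at least $1/\lceil T\rceil$ on which $\ip1{\Omega_x}$ varies by at most $1/T$. From now on let $X$ be uniform on this set, which increases the mean squared error by a factor $O(T)$ at most. Along a subsequence, $\ip1{\Omega_X}$ converges uniformly to a constant $p$.

Let $Y_t$ be a response with intensity $tT\Omega_X\nu$. Fix $0=r_0<\dots<r_n<R$ and $0<t_1\le\dots\le t_n\le1$ such that $p\varphi(t_j)<\beta(R-r_j)$. By Markov's inequality, an error larger than $e^{-r_jT/D}$ has probability at most $e^{-\beta(R-r_j)T+o(T)}$ under $Y_1$. Under $Y_{t_j}$, the log-likelihood ratio with respect to $Y_1$ is $Tp\varphi(t_j)+o(T)$ in probability. The same decoder, applied to $Y_{t_j}$, therefore makes such an error with probability $o(1)$.

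Let $U_j$ be the dyadic cube of side comparable to $e^{-r_jT/D}$ that contains $X$, with $U_0=[0,1]^D$. Its entropy is $r_jT+o(T)$. By Fano's inequality, its entropy given $Y_{t_j}$ is $o(T)$. With $I_j(t)=I(X;Y_t\,|\,U_j)/T$, the chain rule yields
\[
r_j-r_{j-1}\le I_{j-1}(t_j)-I_j(t_j)+o(1).
\]
Given $X$, the process $t\mapsto Y_t$ can be built from stationary independent increments. So $I_j$ is concave, and $I_j(t)/t$ is non-increasing. Comparison with a Poisson process of constant intensity gives $I_0(t)/t\le p\ln(1/p)+o(1)$. Dividing by $t_j$ and summing, we find
\[
\sum_j\frac{r_j-r_{j-1}}{t_j}\le p\ln\frac1p .
\]

If $\beta R>p$, we could fix a small $r_1>0$ and let $t_1\to0$, which is a contradiction. So $\beta R\le p$, and we can define $t(r)\in[0,1]$ by $p\varphi(t(r))=\beta(R-r)$. Put $u=-\ln t(0)$. Refining the partition gives
\[
p\ln\frac1p\ge\int_0^R\frac{\mathrm dr}{t(r)}=\frac p\beta\int_{t(0)}^1\frac{\ln(1/t)}t\,\mathrm dt=\frac{p\,u^2}{2\beta} .
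\]
Thus $u$ is finite, and $\beta R=p\,\varphi(e^{-u})\le e^{-u^2/(2\beta)}\varphi(e^{-u})\le\Gamma(D)$. \done

\subsection*{High-dimensional expansions}

Let $\beta\to0$, and note that $\sqrt{2\beta}=2/\sqrt D$. The maximizer in $\Gamma$ solves $e^u-1-u=\beta$. Hence $u=\sqrt{2\beta}+O(\beta)$ and $u^2/(2\beta)=1-u/3+O(\beta)$, so
\[
\Gamma=\beta\,e^{-u-u^2/(2\beta)}=\frac\beta e\Big(1-\frac23\sqrt{2\beta}+O(\beta)\Big).
\]

For a matching lower bound on $\gamma$, use Proposition~\ref{prop:holes} with $n=\lceil\sqrt D\rceil$ and $q_j=\theta^{n+1-j}$. Put $h=\ln(1+\beta)$, $u=nh=\sqrt{2\beta}+O(\beta)$ and $y=n(n+1)h/2=1+O(\sqrt\beta)$. The exponent is
\[
e^{-y}\big(1-\theta^n-n\beta\theta^{n+1}\big)=h\,y\,e^{-y}\Big(1-\frac{2u}3+O(\beta)\Big).
\]
Since $ye^{-y}=e^{-1}+O(\beta)$, this has the same expansion as $\Gamma$.

Finally, by Eq.~\eqref{eq:deriv}, the optimal $\rho$ for grid codes is $\sqrt{2\beta}+O(\beta)$. Therefore
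\[
\ln(\gr/\beta)=-1-\frac\rho2-\frac\beta\rho+O(\beta)=-1-\sqrt{2\beta}+O(\beta).
\]
This completes the proof of Theorem~\ref{thm:all}. \done

\end{document}
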